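# The Vietoris–Rips Filtration of a Convex Feature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer methods for persistent homology must recover the death time of a hole from pieces of its boundary. For the Vietoris–Rips filtration, this death time is known for very few shapes. We determine it for the boundary of every convex body $K\subset\mathbb R^{k+1}$. At every scale, the Vietoris–Rips complex of $\partial K$ is homotopy equivalent to the join of $S^k$ with the space of constant-width bodies that do not fit inside $K$. Consequently, the complex is a $k$-sphere exactly as long as $K$ contains a translate of every set of the given diameter, and it is $k$-connected afterwards. The death time is the least diameter of $k+2$ boundary points whose normals have the origin in their convex hull. No smoothness or curvature assumption is needed. The same approach gives exact rules for dividing a filtration along convex sub-regions and for merging convex pieces. It also gives a death time estimator that builds no filtration and whose summaries have optimal size up to a logarithm.

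## 1 Introduction

Persistent homology summarizes a point cloud by the scales at which its holes appear and disappear, most often in the Vietoris–Rips (VR) filtration. When the data are sampled from a compact set $\mathcal M$, their persistence diagram converges to that of $\mathcal M$ (Chazal et al., 2014). The diagram of $\mathcal M$ is therefore the quantity being estimated, but it is rarely known. To our knowledge, even for a general ellipsoid in $\mathbb R^3$ there has been no formula for the death time of the void, and no proof that other loops or voids do not appear.

This gap matters for computation. Li and Cisewski-Kehe (2024) propose a divide-and-conquer (DaC) method that cuts the data into sub-regions, closes the cut features with supplemental boundaries, and merges the pieces. Their theory concerns closed convex features. After merging, they either compute another VR filtration or estimate the death time from $k+2$ representative points. The second option is consistent for round spheres but can overestimate for other shapes. They leave open how to obtain the birth and death times of a non-spherical feature without computing another filtration.

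We solve this problem for all convex features by describing their VR filtrations at every scale. The idea is to probe a set with bodies of constant width. The space of all probes is convex, and so is the set of probes that meet a given convex set. This reduces the VR filtration of $\partial K$ to the question of which probes fit inside $K$. We deduce that a convex hypersurface of dimension $k$ has exactly one feature in dimensions up to $k$, and we give its death time. For centrally symmetric bodies, we also find the exact scale at which homology in all dimensions ends. The probes further yield exact versions of the divide and merge steps, including a finite model for the VR filtration of any compact Euclidean polyhedron.

Section 2 gives background and discusses earlier work. Section 3 presents the method and the theorems, and Section 4 applies them to polytopes and ellipsoids. Section 5 discusses limitations. Proofs are in the Appendix.

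## 2 Background

Throughout, $k\ge1$, $D=k+1$, and $B$ is the closed unit ball of $\mathbb R^D$, with boundary $S^k$. All distances are Euclidean. For $X\subset\mathbb R^D$ and $t>0$, let
$$\mathrm{VR}_t(X)=\{\sigma\subset X:\ \sigma\text{ finite and nonempty},\ \operatorname{diam}\sigma<t\}.$$
Using $\le$ in place of $<$ does not change the persistence diagram. Homology is reduced and has coefficients in a field $\mathbb F$, with $\widetilde H_{-1}(\emptyset)=\mathbb F$. A feature of dimension $j$ with birth time $b$ and death time $d$ is written $(j,b,d)$.

Two filtrations are *equivalent* if they are connected by a finite zigzag of maps that commute with the inclusions and are homotopy equivalences at every $t$. Equivalent filtrations have isomorphic persistent homology. The join $S^k*Z$ is the $(k+1)$-fold suspension of $Z$, and $S^k*\emptyset=S^k$.

### 2.1 Bodies of Constant Width

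A *convex body* is a compact convex set $K$ with nonempty interior, and a *convex feature* is its boundary $\partial K$. The support function is $h_K(u)=\max_{x\in K}\langle x,u\rangle$. The width in direction $u\in S^k$ is $h_K(u)+h_K(-u)$, and $w(K)$ denotes the least width.

Let $\mathcal W$ be the space of bodies that have width $1$ in every direction and Steiner point at the origin, with the Hausdorff metric. The condition on the Steiner point selects one translate of each body. For $W\in\mathcal W$, define
$$r_K(W)=\max\{s\ge0:\ v+sW\subset K\text{ for some }v\in\mathbb R^D\},\qquad Z_t(K)=\{W\in\mathcal W:\ r_K(W)<t\}.$$
Thus $Z_t(K)$ consists of the shapes that cannot be translated into $K$ at width $t$. Rotations are not allowed. Every bounded set with at least two points lies in a constant-width body of the same diameter, so
$$d(K):=\min_{W\in\mathcal W}r_K(W)=\max\{t:\ \text{every set of diameter at most $t$ has a translate in }K\}.\tag{2.1}$$
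We put $d(K)=0$ if $K$ has empty interior. Bodies with $d(K)\ge1$ are called translation covers in convex geometry (Bezdek and Connelly, 1998).

### 2.2 Known Vietoris–Rips Filtrations

Hausmann (1995) shows that the VR complex of a closed Riemannian manifold recovers the manifold at small scales. Euclidean versions give sufficient bounds on the scale in terms of the reach or related quantities (Attali et al., 2013; Brahme and Ott, 2026). Lim et al. (2024) identify the VR filtration with a filtration by neighborhoods in an injective metric space. They show that the fundamental class dies at twice the filling radius of Gromov (1983). Our probe model is a variant of their construction.

Exact results concern special shapes. Katz (1983) computes the filling radius of round spheres, and Lim et al. (2024) find the full range in which their VR complexes keep their initial homotopy type. The next homotopy type is known to be a join or iterated suspension (Katz, 1991, for $S^2$; Adamaszek et al., 2018, for metric thickenings at the critical scale). Methods based on cyclic order cover the circle (Adamaszek and Adams, 2017) and ranges of scales for regular polygons (Adams et al., 2018). They also apply to ellipses with axis ratio at most $\sqrt2$ (Adamaszek et al., 2019; Adams et al., 2025).

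For general spaces, Balitskiy et al. (2024) bound lifetimes and the scale at which all homology ends. Mémoli and Wang (2026) show that the homotopy type can change only at stationary values of the diameter. These results give upper bounds and necessary conditions, but do not determine the death time.

## 3 Methodology

### 3.1 Illustrative example

Let $K$ be an equilateral triangle with unit sides, and divide $\partial K$ into its three sides. Any two sides touch. A VR filtration built on the distances between the pieces therefore has no loop.

Suppose instead that the three pieces span a triangle only when one point can be chosen from each, with all three distances below $t$. The best choice is the three midpoints, which gives a loop that dies at $t=1/2$. This is the true death time of $\partial K$.

The same value has two other descriptions. The outer normals at the midpoints sum to zero. Also, the inverted triangle spanned by the midpoints cannot be enlarged inside $K$. We show that all three descriptions extend to every dimension.

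### 3.2 General framework

#### 3.2.1 Merging convex pieces

Let $\mathcal C=(C_l)$ be a family of nonempty convex sets. For a finite nonempty index set $I$, put
$$\tau(I)=\inf\{\operatorname{diam}\{x_l:l\in I\}:\ x_l\in C_l\},\qquad T_t(\mathcal C)=\{I:\tau(I)<t\}.\tag{3.1}$$
Each $\tau(I)$ is the value of a convex program. As in the Representative Rips Merge of Li and Cisewski-Kehe (2024), each piece is a vertex, and an edge enters at the distance between two pieces. The difference lies in the entry times of the higher simplexes. Halperin et al. (2014) use a nerve of convex objects for the offset filtration.

#### 3.2.2 Supplemental boundaries

For a polytopal sub-region, take the pieces to be its data points and its facets. Then $T_t(\mathcal C)$ has one vertex for each observation and one for each wall. Theorems 3.3 and 3.5 identify exactly what these local complexes compute.

#### 3.2.3 Death time estimation

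Call points $x_0,\dots,x_{k+1}\in\partial K$ *balanced* if they have outer unit normals $u_0,\dots,u_{k+1}$ with $0\in\operatorname{conv}\{u_i\}$. Repeated points are allowed. We will show that the death time is the least diameter of a balanced set.

For a polytope $P$ with outer unit facet normals $u_l$, apply (3.1) to the outer half-spaces $C_l=\{x:\langle x,u_l\rangle\ge h_P(u_l)\}$. The formula becomes
$$d(P)=\min\{\tau(I):\ |I|\le k+2,\ 0\in\operatorname{conv}\{u_l:l\in I\}\}.\tag{3.2}$$
Our estimator applies (3.2) to the convex hull of a set of representative points.

### 3.3 Computational Complexity and Memory

The representatives are chosen by a standard construction for approximating convex hulls (Dudley, 1974; Chan, 2006).

> **Algorithm 1 (DaC death time).**
> **Input:** data $Y\subset B$, any partition of the data, and an accuracy $0<\varepsilon\le1$.
> 1. Fix a $\sqrt\varepsilon$-dense set $\Lambda\subset3S^k$ of size $O(\varepsilon^{-k/2})$.
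> 2. In each sub-region, keep the nearest observation to each $z\in\Lambda$. Break ties lexicographically.
> 3. Merge the retained points by the same rule, obtaining $Y'$.
> 4. Return $\hat d=d(\operatorname{conv}Y')$, computed from (3.2).

The output does not depend on the partition. Each sub-region makes one pass over its data and stores $O(\varepsilon^{-k/2})$ points. For fixed $k$, the last step solves polynomially many (in $1/\varepsilon$) convex programs of bounded size, regardless of the sample size.

### 3.4 Theoretical Results

The main result describes the whole filtration of a convex feature.

**Theorem 3.1.** *For every convex body $K\subset\mathbb R^{k+1}$, there is an equivalence of filtrations*
$$\mathrm{VR}_t(\partial K)\ \simeq\ S^k*Z_t(K),\qquad t>0.$$
*In particular, $\widetilde H_j(\mathrm{VR}_t(\partial K))\cong\widetilde H_{j-k-1}(Z_t(K))$ as persistence modules, for every $j\ge0$.*

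The next theorem gives the death time and the sharp range of scales on which the VR complex recovers the feature.

**Theorem 3.2.** *Let $K\subset\mathbb R^{k+1}$ be a convex body.*

*(a) For $0<t\le d(K)$, we have $\mathrm{VR}_t(\partial K)\simeq S^k$, and the inclusions in this range are homotopy equivalences. For $t>d(K)$, the complex is $k$-connected. Hence the diagram in dimensions at most $k$ is the single feature $(k,0,d(K))$.*

*(b) The number $d(K)$ is the least diameter of $k+2$ balanced points of $\partial K$. For polytopes, (3.2) holds.*

*(c) The complex is contractible for $t>w(K)$. If $K$ is centrally symmetric, it has nonzero reduced homology over $\mathbb F_2$ for every $0<t<w(K)$.*

The merge rule of Section 3.2.1 is exact.

**Theorem 3.3.** *If $X$ is the union of a family $\mathcal C$ of nonempty convex sets, then the filtrations $\mathrm{VR}_t(X)$ and $T_t(\mathcal C)$ are equivalent. In particular, a union of $m$ convex sets has an exact model on $m$ vertices, and it has finitely many features over all dimensions and scales.*

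For data, call $Y\subset\partial K$ *$\delta$-dense* if every point of $\partial K$ is within $\delta$ of $Y$.

**Theorem 3.4.** *Let $K\subset B$ be a convex body, and let $Y\subset\partial K$ be finite and $\delta$-dense.*

*(a) Algorithm 1 satisfies $0\le d(K)-\hat d\le\varepsilon+2\delta$. If $\partial K$ is smooth with reach at least $R$, then $2\delta$ can be replaced by $\delta^2/R$.*

*(b) If $d(K)>8\delta$, the full-data diagram has exactly one feature of dimension at most $k$ with persistence above $4\delta$. It has the form $(k,b^0,d^0)$, with $b^0\le2\delta$ and $|d^0-d(K)|\le2\delta$.*

*(c) There are $c,\varepsilon_0>0$, depending only on $k$, and a partition into two half-spaces with the following property. Let $0<\delta\le\varepsilon<\varepsilon_0$. Suppose a deterministic method uses a summary of the first sub-region and all the data of the second. If it estimates $d(K)$ within $\varepsilon$ for all such $K,Y$ with $\frac12B\subset K$, then its summary needs at least $c\,\varepsilon^{-k/2}$ bits in the worst case. The same holds for estimating $d^0$.*

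After rounding coordinates, Algorithm 1 uses summaries of $O(\varepsilon^{-k/2}\log(2/\varepsilon))$ bits, with additional error $O(\varepsilon)$. This matches (c) up to the logarithm.

Suppose $Y$ consists of $n$ independent observations from a density on $\partial K$ that is bounded away from zero. For $\delta\le1$, it is $\delta$-dense with probability at least $1-C\delta^{-k}e^{-cn\delta^k}$, where the constants depend on $K$ and the density. This is the probability bound under which Li and Cisewski-Kehe (2024) obtain error $O(\delta)$. Theorem 3.4 attains that error for $d(K)$ without their assumptions on curvature or on the partition, and improves it to $O(\delta^2)$ in their smooth setting.

The last result covers supplemental boundaries and multiple features.

**Theorem 3.5.** *Let $K_1,\dots,K_m$ be convex bodies with disjoint interiors, and let $X$ be a closed set containing every $\partial K_l$. As persistence modules,*
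$$\widetilde H_*(\mathrm{VR}_t(X))\cong\widetilde H_*\Big(\mathrm{VR}_t\Big(X\cup\bigcup_lK_l\Big)\Big)\oplus\bigoplus_{l=1}^m\widetilde H_*(\mathrm{VR}_t(X\cap K_l)).$$
*The first summand vanishes if $\bigcup_lK_l$ is convex and contains $X$.*

Thus the diagram of the data together with the walls is exactly the union of the sub-region diagrams, with no overlap between sub-regions. Also, every empty convex void $K_l$ contributes the feature $(k,0,d(K_l))$, even when voids touch.

## 4 Examples

### 4.1 Polytopes

Put $J=\sqrt{2(D+1)/D}$, the edge length of a regular simplex inscribed in $S^k$. If $K$ has inradius $\rho$, then
$$J\rho\le d(K)\le2\rho.\tag{4.1}$$
The lower bound is Jung's theorem, and the upper bound follows by taking $W$ to be a ball. Both are attained. The facet centers of a regular simplex are balanced and have diameter $J\rho$. A box contains a translate of every set whose diameter is at most its shortest side.

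The boundary of any simplex or box has just one feature over all dimensions. For a box, this follows from $d(K)=w(K)$. For a simplex, every proper subfamily of the facets has a common point, so $T_t$ is the boundary of a simplex until it becomes a full simplex.

Formula (2.1) also shows that the death time is monotone under inclusion of convex bodies, and that it satisfies $d(K+L)\ge d(K)+d(L)$.

### 4.2 Ellipsoids

For a probability vector $p\in\mathbb R^{D+1}$, let $\lambda_1(p)\ge\dots\ge\lambda_D(p)$ be the $D$ largest eigenvalues of the multinomial covariance matrix $\operatorname{diag}(p)-pp^{\mathsf T}$.

**Proposition 4.1.** *Let $E\subset\mathbb R^D$ be a solid ellipsoid with semi-axes $a_1\le\dots\le a_D$.*

*(a) The death time is given by*
$$\frac1{d(E)^2}=\frac12\max_p\sum_{j=1}^D\frac{\lambda_j(p)}{a_j^2}.$$

*(b) If $D=2$, $a_1=1$ and $a_2=a$, then $d(E)=4\sqrt3\,a/(a^2+3)$ for $a\le\sqrt3$, and $d(E)=2$ for $a\ge\sqrt3$.*

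*(c) If $a_2\ge\sqrt3\,a_1$, then $\mathrm{VR}_t(\partial E)\simeq S^k$ for $t\le2a_1$, and the complex is contractible for $t>2a_1$. If $a_2<\sqrt3\,a_1$, then $d(E)<2a_1$, and there is $\mathbb F_2$-homology above dimension $k$ at every scale strictly between these values.*

For $a\le\sqrt2$, part (b) agrees with the value found by Adamaszek et al. (2019). The pointwise estimate of Li and Cisewski-Kehe (2024) is at least $\sqrt{a^2+1}$ in the dense limit, as the two ends of the major axis and one end of the minor axis show. It can therefore exceed the death time by an arbitrarily large factor.

## 5 Discussion and Concluding Remarks

A convex feature is the only feature of its VR filtration up to its own dimension, and its death time is determined by $k+2$ points and their normals. The higher-dimensional features are those of the single function $r_K$ on $\mathcal W$, shifted up by $k+1$ dimensions. In particular, the VR complexes of a round sphere are $(k+1)$-fold suspensions at all scales, up to homotopy.

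Three limitations remain. First, we do not compute the homology of $Z_t(K)$ for general smooth $K$, a problem that includes the VR complexes of round spheres. Second, Theorem 3.5 concerns the data together with the walls, and it does not remove the walls afterwards. Third, the death time formula requires convexity. The question of Li and Cisewski-Kehe (2024) remains open for non-convex features.

---

# Appendix

## A Convexity and Topology Overview

We use the following standard results.

**(F1)** A set of diameter $s>0$ lies in a body of constant width $s$. Such a body has diameter $s$ and contains a segment of length $s$ in every direction (Eggleston, 1958, Chapter 7).

**(F2)** The Steiner point is continuous, Minkowski linear and translation equivariant, and it lies in the interior of a convex body (Schneider, 2014, Section 1.7).

**(F3)** For an open cover of a paracompact space, the homotopy colimit of the finite intersections projects to the space by a homotopy equivalence. A map of diagrams that consists of homotopy equivalences induces a homotopy equivalence of homotopy colimits (Hatcher, 2002, Propositions 4G.1 and 4G.2). Hence, if all nonempty finite intersections are contractible, the space is equivalent to the nerve. These maps commute with inclusions of covers.

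**(F4)** Compact sets at Hausdorff distance at most $\delta$ have VR diagrams at bottleneck distance at most $2\delta$ (Chazal et al., 2014, Theorem 5.2).

Identify $W\in\mathcal W$ with $h_W\in C(S^k)$. By (F2) and the Blaschke selection theorem, $\mathcal W$ is compact and convex, and $h_W\ge c_0$ on $S^k$ for a constant $c_0>0$. If $\|h_W-h_{W'}\|_\infty\le\eta$, then $W'\subset(1+\eta/c_0)W$, and the same holds with $W$ and $W'$ exchanged. So $r_K$ is positive and continuous. In particular, $Z_t(K)$ is open and the minimum in (2.1) exists.

**Lemma A.1.** *Let $M$ be metrizable, let $V$ be a convex subset of a normed space, and let $G\subset M\times V$ be open. If every slice $\{z:(p,z)\in G\}$ is convex, then the projection of $G$ onto its image in $M$ is a homotopy equivalence.*

*Proof.* The sets $\{p:(p,z)\in G\}$, for $z\in V$, form an open cover of the image. Let $(\chi_z)$ be a subordinate locally finite partition of unity. By convexity of the slices, $p\mapsto(p,\sum_z\chi_z(p)z)$ is a continuous section. Straight segments in the slices deform $G$ onto this section. ∎

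## B The Constant-Width Model

Let $\mathcal P=\mathcal W\times\mathbb R^D$. For $p=(W,v)\in\mathcal P$, the *probe* at scale $t$ is $O_t(p)=v+t\operatorname{int}W$. It increases with $t$ because $0\in\operatorname{int}W$. For $X\subset\mathbb R^D$, put
$$\mathcal N_t(X)=\{p\in\mathcal P:\ O_t(p)\cap X\ne\emptyset\}.$$

**Lemma B.1.** *The set $\mathcal N_t(X)$ is open, and it is convex if $X$ is convex. A finite nonempty set $\sigma$ lies in some $O_t(p)$ if and only if $\operatorname{diam}\sigma<t$.*

*Proof.* We have $x\in O_t(W,v)$ exactly when
$$\max_{u\in S^k}\big(\langle x-v,u\rangle-t\,h_W(u)\big)<0.$$
The left side is continuous and jointly convex in $(x,W,v)$, which proves the first statement.

Two interior points of a body of diameter $t$ are at distance less than $t$. Conversely, suppose $\operatorname{diam}\sigma<t$. By (F1), $\sigma$ lies in a body $C$ of constant width $s<t$. Then $C+\frac{t-s}2B$ has constant width $t$ and contains $\sigma$ in its interior. ∎

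*Proof of Theorem 3.3.* The open convex sets $\mathcal N_t(C_l)$ cover the metrizable space $\mathcal N_t(X)$. The sets indexed by $I$ have a common point exactly when one probe meets every $C_l$ with $l\in I$. By Lemma B.1, this means $\tau(I)<t$. The nerve is therefore $T_t(\mathcal C)$, and (F3) shows that the filtrations $T_t(\mathcal C)$ and $\mathcal N_t(X)$ are equivalent.

Applying this to the cover of $X$ by its points gives an equivalence of filtrations
$$\mathrm{VR}_t(X)\simeq\mathcal N_t(X).\tag{B.1}$$
The two equivalences together prove the theorem. ∎

The next lemma is an instance of the crushing argument of Hausmann (1995, Proposition 2.2).

**Lemma B.2.** *Let $K$ be a convex body, let $\partial K\subset A\subset K$, and put $A^+=A\cup(\mathbb R^D\setminus K)$. The inclusion $\mathrm{VR}_t(A)\subset\mathrm{VR}_t(A^+)$ is a homotopy equivalence.*

*Proof.* Let $\pi$ be the nearest-point projection onto $K$, and put $\pi_s=(1-s)\mathrm{id}+s\pi$ for $0\le s\le1$. Each $\pi_s$ is $1$-Lipschitz, fixes $A$, and maps $A^+$ into itself. Also, $\pi_1(A^+)=A$.

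Let $L$ be a finite subcomplex of $\mathrm{VR}_t(A^+)$. Its simplexes have diameter at most $t-\gamma$ for some $\gamma>0$. Subdivide $[0,1]$ so finely that each vertex of $L$ moves by less than $\gamma$ in each step. For consecutive times $s,s'$ and $\sigma\in L$, the set $\pi_s(\sigma)\cup\pi_{s'}(\sigma)$ has diameter less than $t$.

The linear homotopies between these simplicial maps move $L$ into $\mathrm{VR}_t(A)$ and fix $L\cap\mathrm{VR}_t(A)$. Every map from a disk has image in a finite subcomplex, so the inclusion is a weak homotopy equivalence. Whitehead's theorem completes the proof. ∎

## C Identification of the Filtration and the Death Time

### C.1 Proof of Theorem 3.1

**Step 1: probes that leave $K$.** Put $X=\mathbb R^D\setminus\operatorname{int}K$. By Lemma B.2 and (B.1), the filtration $\mathrm{VR}_t(\partial K)$ is equivalent to $\mathcal N_t(X)$. The probe $O_t(W,v)$ misses $X$ exactly when $v+tW\subset K$. Therefore $\mathcal N_t(X)=\{\psi_t>0\}$, where
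$$\psi_t(W,v)=\max_{u\in S^k}\big(t\,h_W(u)+\langle v,u\rangle-h_K(u)\big).$$
Note that $\psi_t(W,v)\ge|v|-c$, with $c=\max_{S^k}|h_K|$.

**Step 2: duality in the translation variable.** For $b$ in the open unit ball $B^\circ$, define
$$\varphi_t(W,b)=\min_{v\in\mathbb R^D}\big(\psi_t(W,v)-\langle b,v\rangle\big).$$
The minimum exists because $|b|<1$. The function $\varphi_t$ is concave in $b$, and hence continuous in $b$. It is $t$-Lipschitz in $W$, so it is jointly continuous. It is nondecreasing in $t$. By definition,
$$\varphi_t(W,0)>0\iff W\in Z_t(K).\tag{C.1}$$

We also have
$$\psi_t(W,v)=\sup_{b\in B^\circ}\big(\varphi_t(W,b)+\langle b,v\rangle\big).\tag{C.2}$$
The inequality $\ge$ is immediate. For the reverse, let $u$ attain the maximum defining $\psi_t(W,v)$, and put $a=t\,h_W(u)-h_K(u)$. For every $v'$, both $a+\langle u,v'\rangle$ and $-c$ are lower bounds for $\psi_t(W,v')$. For $0<\theta<1$, it follows that $\varphi_t(W,\theta u)\ge\theta a-(1-\theta)c$. Hence
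$$\varphi_t(W,\theta u)+\langle\theta u,v\rangle\ge\theta\,\psi_t(W,v)-(1-\theta)c.$$
Letting $\theta\to1$ proves (C.2).

**Step 3: two projections.** Consider the open set
$$G_t=\{(W,v,b)\in\mathcal W\times\mathbb R^D\times B^\circ:\ \varphi_t(W,b)+\langle b,v\rangle>0\},$$
which increases with $t$.

For fixed $(W,v)$, the slice in $b$ is convex, because $\varphi_t$ is concave in $b$. By (C.2), it is nonempty exactly when $(W,v)\in\mathcal N_t(X)$.

For fixed $(W,b)$ with $b\ne0$, the slice in $v$ is an open half-space. For $b=0$, (C.1) shows that the slice is $\mathbb R^D$ if $W\in Z_t(K)$, and is empty otherwise.

Write $Z_t=Z_t(K)$ and $B^*=B^\circ\setminus\{0\}$. Lemma A.1 gives homotopy equivalences
$$\mathcal N_t(X)\ \longleftarrow\ G_t\ \longrightarrow\ (\mathcal W\times B^*)\cup(Z_t\times B^\circ).\tag{C.3}$$
Both maps are coordinate projections, so they commute with the inclusions in $t$.

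**Step 4: the join.** The right side of (C.3) is a union of two open sets. By (F3), it is equivalent to the double mapping cylinder of the top row of the commutative diagram
$$\begin{array}{ccccc}\mathcal W\times B^*&\longleftarrow&Z_t\times B^*&\longrightarrow&Z_t\times B^\circ\\ \downarrow&&\downarrow&&\downarrow\\ S^k&\longleftarrow&Z_t\times S^k&\longrightarrow&Z_t.\end{array}$$
From left to right, the vertical maps send $(W,b)$ to $b/|b|$, to $(W,b/|b|)$, and to $W$. They are homotopy equivalences, the first because $\mathcal W$ is convex. The double mapping cylinder of the bottom row is $S^k*Z_t$. All maps commute with the inclusions in $t$, so (F3) gives the required equivalence. The homology statement follows from the suspension isomorphism. ∎

### C.2 Proof of Theorem 3.2

**(a)** The set $Z_t(K)$ is empty exactly when $t\le d(K)$. In that range, the join is the constant filtration $S^k$. The $(k+1)$-fold suspension of a nonempty space is $k$-connected.

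**(b)** Write $d=d(K)$. First suppose that points $x_i$, unit vectors $u_i$ and probability weights $\mu_i$ satisfy
$$\langle x_i,u_i\rangle\ge h_K(u_i),\qquad\sum_i\mu_iu_i=0.$$
Put $s=\operatorname{diam}\{x_i\}$ and $H=\sum_i\mu_ih_K(u_i)$. Since $K$ contains a ball, $H>0$. The $x_i$ therefore do not all coincide, so $s>0$. By (2.1), there is a vector $v$ with $v+(d/s)x_i\in K$ for all $i$. Then
$$H\ge\sum_i\mu_i\big\langle v+(d/s)x_i,\,u_i\big\rangle\ge(d/s)H,$$
so $s\ge d$. This proves the lower bound for balanced sets and for (3.2).

For the reverse, let $U=S^k$ or, for a polytope, let $U$ be the set of facet normals. In both cases $U$ is compact, and the inequalities $\langle x,u\rangle\le h_K(u)$ for $u\in U$ define $K$. Choose $W$ with $r_K(W)=d$, and choose $v$ with $C=v+dW\subset K$. Let
$$U_0=\{u\in U:\ h_C(u)=h_K(u)\}.$$

Suppose $0\notin\operatorname{conv}U_0$. Then some vector $z$ satisfies $\langle z,u\rangle<0$ on the compact set $U_0$. For small $\eta>0$, compactness gives $h_C(u)+\eta\langle z,u\rangle<h_K(u)$ on all of $U$. A slightly larger multiple of $W$ then fits in $K$, which is a contradiction.

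By Carathéodory's theorem, there are $u_0,\dots,u_{k+1}\in U_0$ with $0\in\operatorname{conv}\{u_i\}$. Choose $x_i\in C$ with $\langle x_i,u_i\rangle=h_C(u_i)=h_K(u_i)$. These points lie on $\partial K$, are balanced, and have diameter at most $\operatorname{diam}C=d$.

**(c)** We have $r_K\le w(K)$. For $t>w(K)$, the set $Z_t(K)=\mathcal W$ is contractible, and so is the join.

Now let $K=-K$ and $t<w(K)$. Every $x\in\partial K$ satisfies $2|x|\ge w(K)$. Choose $\eta>0$ with $t+2\eta\le w(K)$. Take an $\eta$-dense set $\{\pm q_1,\dots,\pm q_N\}\subset\partial K$, and an odd map $q$ from $\partial K$ to this set with $|q(x)-x|\le\eta$.

The image of a simplex of $\mathrm{VR}_t(\partial K)$ has diameter less than $w(K)$, so it contains no antipodal pair. Thus $q$ is an equivariant simplicial map to the boundary of the $N$-dimensional cross-polytope. The antipodal action on $\mathrm{VR}_t(\partial K)$ is therefore free. The first Stiefel–Whitney class $\omega$ of the resulting double cover is pulled back from $\mathbb{RP}^{N-1}$, so $\omega^N=0$.

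If $\mathrm{VR}_t(\partial K)$ were $\mathbb F_2$-acyclic, the Gysin sequence would show that multiplication by $\omega$ is injective in every degree. This contradicts $\omega^N=0$. ∎

## D Consistency and Memory of the Estimator

**Lemma D.1.** *If $K$ and $L$ are nonempty compact convex sets with $h_K\le h_L+\eta$ on $S^k$, where $\eta\ge0$, then $d(K)\le d(L)+2\eta$.*

*Proof.* We may assume $t=d(K)>2\eta$. For $W\in\mathcal W$, the body $(t-2\eta)W+\eta B$ has diameter $t$, so it has a translate in $K$. Subtracting $\eta$ from the support functions shows that $(t-2\eta)W$ has a translate in $L$. ∎

*Proof of Theorem 3.4(a).* Since $\operatorname{conv}Y'\subset K$, we have $\hat d\le d(K)$.

Fix $u\in S^k$, and let $y\in Y$ maximize $\langle y,u\rangle$. The ray from $y$ in direction $u$ meets $3S^k$ at distance at least $2$. Choose $z\in\Lambda$ within $\sqrt\varepsilon$ of that point. Then $a=\langle z-y,u\rangle\ge1$, and
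$$|z-y|\le\sqrt{a^2+\varepsilon}\le a+\varepsilon/2.$$
The observation $y'$ retained for $z$ satisfies $\langle z-y',u\rangle\le|z-y'|\le a+\varepsilon/2$. Hence $\langle y-y',u\rangle\le\varepsilon/2$.

Next, let $x\in\partial K$ maximize $\langle x,u\rangle$. Some observation $y''$ is within $\delta$ of $x$, so $\langle x-y,u\rangle\le\langle x-y'',u\rangle\le\delta$. If the reach is at least $R$, the distance from $y''$ to the tangent plane at $x$ is at most $|x-y''|^2/(2R)$ (Federer, 1959, Theorem 4.18). The bound then improves to $\delta^2/(2R)$. Adding the two errors and applying Lemma D.1 proves (a). ∎

*Proof of Theorem 3.4(b).* By (F4) and Theorem 3.2(a), in dimensions at most $k$ the diagram of $Y$ is within $2\delta$ of $\{(k,0,d(K))\}$. Since $d(K)>8\delta$, this point is matched to a feature with persistence above $4\delta$. Every other feature is matched to the diagonal and has persistence at most $4\delta$. ∎

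For the probability bound in Section 3.4, note that $\partial K$ is bi-Lipschitz equivalent to $S^k$. It is therefore covered by $C\delta^{-k}$ balls of radius $\delta/2$, each with probability at least $c\delta^k$. A union bound controls the probability that one of them contains no observation.

*Proof of Theorem 3.4(c).* We use a reduction from the indexing problem. The first sub-region encodes a set, and the second selects an index whose membership can be read from the death time.

**Construction.** Define $\gamma$ by $J\gamma/(4(D+1))=8\varepsilon$, and put $L=2\sqrt2\,(D+1)^{3/2}$. Take $\varepsilon_0$ small in terms of $k$. Choose $z_1,\dots,z_N\in S^k$ within $1/(4(D+1))$ of the first coordinate vector $e_1$, with pairwise distances greater than $L\sqrt\gamma$. A packing argument allows $N\ge c'\varepsilon^{-k/2}$, with $c'>0$ depending only on $k$.

For each $i$, fix a regular simplex $z_i=v^i_0,v^i_1,\dots,v^i_D$ inscribed in $S^k$. For $S\subset\{1,\dots,N\}$, call the vectors $z_l$ with $l\in S$, together with $v^i_1,\dots,v^i_D$, the *cut directions*. Define
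$$K=K(S,i)=\{x\in B:\ \langle x,g\rangle\le1-\gamma\text{ for every cut direction }g\}.$$
This body contains $(1-\gamma)B$. Each removed cap lies within $\sqrt{2\gamma}$ of its cut direction. Also, $\langle z_l,e_1\rangle\ge11/12$, and $\langle v^i_j,e_1\rangle<1/12$ for $j\ge1$. So the part of $\partial K$ in $\{\langle x,e_1\rangle>1/2\}$ depends only on $S$, and the rest depends only on $i$. Give each of these two sub-regions a fixed finite $\delta$-dense subset of its part.

**The gap in death times.** If $i\in S$, the points $(1-\gamma)v^i_j$ are balanced, so $d(K)\le J(1-\gamma)$. We claim that
$$d(K)\le J(1-\gamma)+8\varepsilon\quad\Longrightarrow\quad i\in S.\tag{D.1}$$

Take balanced points $x_0,\dots,x_D$ of diameter $d(K)$, with normals $u_j$ and probability weights $\mu_j$ such that $\sum_j\mu_ju_j=0$. Put $\bar x=\sum_j\mu_jx_j$. As in the usual proof of Jung's theorem,
$$1-\gamma\le\sum_j\mu_jh_K(u_j)=\sum_j\mu_j\langle x_j-\bar x,u_j\rangle\le\Big(\sum_j\mu_j|x_j-\bar x|^2\Big)^{1/2}\le d(K)\sqrt{\frac{1-|\mu|^2}2}\le\frac{d(K)}J.$$
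Since $d(K)\le J$, this gives
$$\sum_j\Big(\mu_j-\frac1{D+1}\Big)^2=|\mu|^2-\frac1{D+1}\le2\gamma.$$
Hence $\mu_j\ge1/(2(D+1))$ and $|\sum_ju_j|\le(D+1)^{3/2}\sqrt{2\gamma}$.

Under the hypothesis of (D.1), the same chain of inequalities gives
$$\sum_j\mu_j\big(h_K(u_j)-(1-\gamma)\big)\le\frac\gamma{4(D+1)}.$$
Every term is nonnegative, so $h_K(u_j)\le1-\gamma/2$, and thus $u_j\notin K$. Each $u_j$ is therefore within $\sqrt{2\gamma}$ of a cut direction $g_j$. It follows that $|\sum_jg_j|\le L\sqrt\gamma$.

Replace every $g_j$ of the form $z_l$ by $z_i$. This changes the sum by at most $1/2$. The new sum is $\sum_{j=0}^Dn_jv^i_j$, for nonnegative integers $n_j$ with total $D+1$, and its squared norm is
$$\frac{D+1}D\Big(\sum_jn_j^2-(D+1)\Big).$$
This is at least $2$ unless every $n_j=1$. So the $g_j$ consist of $v^i_1,\dots,v^i_D$ and one vector $z_l$ with $l\in S$. Then $|z_l-z_i|=|\sum_jg_j|\le L\sqrt\gamma$, which forces $l=i$. This proves (D.1).

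**Counting summaries.** By (b), an estimate within $\varepsilon$ of either $d(K)$ or $d^0$ is within $3\varepsilon$ of $d(K)$. It therefore decides whether $i\in S$. Since $i$ is arbitrary, the $2^N$ sets $S$ must have different summaries. ∎

## E Ellipsoids

*Proof of Proposition 4.1(a).* Let $Q=\operatorname{diag}(a_j^{-2})$. For at most $D+1$ points $x_i$ with probability weights $p_i$ and weighted mean $\bar x$, put
$$V(x,p)=\sum_ip_i\langle x_i-\bar x,\,Q(x_i-\bar x)\rangle.$$
If the points have diameter at most $1$, a translate of $\{d(E)x_i\}$ lies in $E$. A variance is at most the corresponding second moment, so $V\le d(E)^{-2}$.

The normal at $x\in\partial E$ is a positive multiple of $Qx$. A balanced set therefore admits weights with $\bar x=0$, and then $V=1$. Rescaling a balanced set of diameter $d(E)$ gives
$$d(E)^{-2}=\max\{V(x,p):\ \operatorname{diam}\{x_i\}\le1\}.\tag{E.1}$$

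Let $m\le D+1$ be the least number of points in a maximizer. Every maximizer with $m$ points has positive weights and is affinely independent. Indeed, changing the weights along an affine dependence fixes $\bar x$ and changes $V$ affinely. By maximality $V$ would stay constant, and one weight could be reduced to zero.

Fix the weights $p$ of such a maximizer, and put $\Pi=\operatorname{diag}(p)$. The Gram matrices of the feasible centered configurations form the compact convex set
$$\{\Gamma\succeq0:\ \Gamma p=0,\ \ \Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}\le1\}.$$
Each member has rank at most $m-1\le D$, so it is realized in $\mathbb R^D$. By von Neumann's trace inequality, the maximum of $V$ over orthogonal images of a configuration is $\sum_ja_j^{-2}\nu_j$. Here $\nu_1\ge\nu_2\ge\cdots$ are the eigenvalues of $\Pi^{1/2}\Gamma\Pi^{1/2}$, padded with zeros.

This function is convex in $\Gamma$, because the coefficients $a_j^{-2}$ are positive and nonincreasing. Its maximum is attained at an extreme point, which has rank $m-1$ by the affine independence just proved. The squared distances are linear coordinates on the symmetric matrices with $\Gamma p=0$. At rank $m-1$, any squared distance below $1$ can be perturbed in both directions. All distances at this extreme point therefore equal $1$.

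So (E.1) can be restricted to weighted regular simplexes with unit edges. Such a simplex is congruent to $\{e_i/\sqrt2\}$, whose covariance matrix is $\frac12(\operatorname{diag}(p)-pp^{\mathsf T})$. Allowing zero weights gives (a). ∎

*Proof of Proposition 4.1(b) and (c).* Suppose first that $a_2\ge\sqrt3a_1$, and rescale so that $a_1=1/2$. By (F1), any $W\in\mathcal W$ has a translate containing $\pm e_1/2$. Every point $(s,y)\in\mathbb R\times\mathbb R^k$ of this translate satisfies $(|s|+\frac12)^2+|y|^2\le1$. Hence $|s|\le\frac12$ and
$$|y|^2\le\tfrac34-|s|-s^2\le\tfrac34-3s^2.$$
The translate lies in $E$, so $d(E)=w(E)=2a_1$. Theorem 3.2 gives the first statement of (c) and the second case of (b).

Now let $D=2$, $a_1=1$ and $\alpha=a^{-2}\in[1/3,1]$. We must maximize $\lambda_1+\alpha\lambda_2$, where
$$\lambda_1+\lambda_2=2(p_0p_1+p_0p_2+p_1p_2),\qquad\lambda_1\lambda_2=3p_0p_1p_2.$$
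With the sum fixed, the objective does not decrease when the product decreases. If the weights are positive and distinct, the product can be decreased by changing the constant term of the cubic that has them as roots. So we may assume that one weight is zero or that two are equal.

A zero weight gives an objective of at most $1/2$. The weights $(q,q,1-2q)$ give the eigenvalues $q$ and $3q(1-2q)$, and the objective is the larger of
$$q+3\alpha q(1-2q)\qquad\text{and}\qquad\alpha q+3q(1-2q).$$
The first has maximum $(1+3\alpha)^2/(24\alpha)\ge1/2$, attained at $q=(1+3\alpha)/(12\alpha)\le1/2$. The second is at most $(3+\alpha)^2/24$, which is no larger because $(1-\sqrt\alpha)^3\ge0$. Part (a) now gives $d(E)^2=48\alpha/(1+3\alpha)^2$, which completes (b).

Finally, let $a_2<\sqrt3a_1$ in any dimension. Restricting (a) to vectors with at most three nonzero weights gives
$$d(E)\le\frac{4\sqrt3\,a_1^2a_2}{a_2^2+3a_1^2}<2a_1=w(E).$$
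Parts (a) and (c) of Theorem 3.2 give the remaining statement. ∎

## F Multiple Features and Supplemental Boundaries

*Proof of Theorem 3.5.* Let $A$ and $A'$ be closed sets with $A\cup A'=\mathbb R^D$ and $A\cap A'\ne\emptyset$. Every probe meets $A$ or $A'$. Since probes are connected, a probe that meets both also meets $A\cap A'$. Thus
$$\mathcal N_t(A)\cup\mathcal N_t(A')=\mathcal P,\qquad\mathcal N_t(A)\cap\mathcal N_t(A')=\mathcal N_t(A\cap A').$$
The space $\mathcal P$ is contractible, so the Mayer–Vietoris sequence and (B.1) give
$$\widetilde H_*(\mathrm{VR}_t(A\cap A'))\cong\widetilde H_*(\mathrm{VR}_t(A))\oplus\widetilde H_*(\mathrm{VR}_t(A')),\tag{F.1}$$
naturally in $t$. Edelsbrunner and Kerber (2011) use Mayer–Vietoris sequences in a similar way for sublevel sets.

Put $A_0=X\cup\bigcup_lK_l$, and put $A_l=X\cup(\mathbb R^D\setminus\operatorname{int}K_l)$ for $l\ge1$. These closed sets have pairwise disjoint complements. Their intersection is $X$, because $X$ contains every $\partial K_l$. Repeated use of (F.1) gives
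$$\widetilde H_*(\mathrm{VR}_t(X))\cong\bigoplus_{l=0}^m\widetilde H_*(\mathrm{VR}_t(A_l)).$$
For $l\ge1$, we have $A_l=(X\cap K_l)\cup(\mathbb R^D\setminus K_l)$, so Lemma B.2 replaces $A_l$ by $X\cap K_l$. If $A_0$ is convex, then $\mathrm{VR}_t(A_0)$ is contractible by Theorem 3.3. ∎
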